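# Optimal Bounds on Zigzagging in Nonconvex Bound-Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much zigzagging is unavoidable for black-box methods that drive the reduced gradient to zero on every $C^2$ function on $[0,1]^n$ whose Hessian has norm at most one. Only the active sets of the iterates are counted, and evaluations are free. For the best deterministic method, the worst-case number of active set changes is $\Theta(3^n/\sqrt n)$, and that of steps freeing a bound is $\Theta(3^n/n)$. If only $m\le n-2$ variables are observed, the optimal number of changes is exactly the tree-depth of the grid graph $\{-1,0,1\}^m$ minus one. For the best randomized method, both worst-case expected counts are $n\ln 3-O(\sqrt n)$. The lower bounds are realized by method-dependent $C^\infty$ functions with a single stationary point, at which strict complementarity holds and the Hessian is positive definite. The upper bounds are attained by a descent method that, for fixed $n$, reaches accuracy $\varepsilon$ in $O(\varepsilon^{-n})$ evaluations.

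**Keywords** Bound-constrained optimization · Active set method · Zigzagging · Lower bounds · Tree-depth

**Mathematics Subject Classification** 90C30 · 90C60 · 65K05

## 1 Introduction

The problem studied here is

$$\min\ f(x)\quad\text{s.t.}\quad x\in\mathbf x:=[0,1]^n. \tag{1.1}$$

The objective belongs to the class $\mathcal F_n$ of $C^2$ functions with $\|f''(x)\|_2\le 1$ on $\mathbf x$, and $g$ is its **gradient**. The **reduced gradient** has the components

$$g_i^{\rm red}(x):=\begin{cases}\min(0,g_i(x))&\text{if }x_i=0,\\ \max(0,g_i(x))&\text{if }x_i=1,\\ g_i(x)&\text{otherwise,}\end{cases}$$

and $x$ is **stationary** if $g^{\rm red}(x)=0$.

### 1.1 Related Work

A method **zigzags** when it keeps fixing and freeing variables. Kimiaei [11], building on Neumaier and Azmi [15], proposed an active set trust-region method with $g^{\rm red}$ as its critical measure. Theorem 5.6 of [11] asserts that the reduced gradient becomes arbitrarily small and that zigzagging is limited at a nondegenerate stationary point, meaning that there are finitely many freeing iterations. It gives no bound on their number. We ask for the best bound that any method can have.

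Earlier work falls into three groups:

- **Identification.** Calamai and Moré [6] and Burke and Moré [5] related the convergence of the reduced gradient to the identification of active constraints. Hager and Zhang [9] also treat degenerate points, under a strong second-order condition. These results describe the tail of the iteration.
- **Lower bounds for a given scheme.** Disser and Mosis [7] constructed a polynomial on which the classical active set method visits all $2^n$ corners of the box, for every pivot rule. Bach et al. [1] obtained exponential bounds for convex quadratic maximization on polytopes. Our deterministic bound is exponentially larger than $2^n$, covers every convergent black-box method, and is tight. Unlike theirs, our instances depend on the method and are not polynomials.
- **Evaluation complexity.** Vavasis [17], Hollender and Zampetakis [10], and Sun and Bao [16] bound the number of evaluations in fixed dimension. Such bounds do not force the iterates to change their active set.

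Several ideas below have known sources. The deletion game on graphs goes back to the work of Llewellyn et al. [12] on discrete local search. Nested connected sets describe the search for Brouwer fixed points in Brattka et al. [4]. The harmonic-sum bound for randomized strategies is familiar from task systems [3], and Sect. 3 uses a resisting oracle in the sense of Nemirovsky and Yudin [13].

No result of [11] is used here. In particular, the first inequality of [11, Proposition 2.4(iii)] fails for $f(x)=x$ on $[0,1]$ at $x=\frac12$.

### 1.2 Active Sets and Methods

The **pattern** of $x\in\mathbf x$ is the vector $v\in\{-1,0,1\}^n$ with $v_i=-1$ if $x_i=0$, $v_i=1$ if $x_i=1$, and $v_i=0$ otherwise. Its first $m$ entries form the **$m$-pattern** of $x$. We write $v\preceq w$ if $w_i=v_i$ whenever $v_i\ne0$, that is, if $w$ arises from $v$ by fixing variables. Chains, antichains and comparability refer to this order. The **rank** of a pattern is its number of nonzero entries.

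A **method** chooses trial points in $\mathbf x$ one at a time. At each of them it receives $f$ and all its existing derivatives. After any evaluation it may name a point of $\mathbf x$ as its next **iterate** $x^\ell$. It names infinitely many iterates, with repetitions allowed. All decisions are measurable functions of the earlier answers and, for a randomized method, of a random seed. The method is **convergent** if, for every $f\in\mathcal F_n$, almost surely

$$\liminf_{\ell\to\infty}\|g^{\rm red}(x^\ell)\|_\infty=0. \tag{1.2}$$

It is a **descent method** if $f(x^{\ell+1})<f(x^\ell)$ whenever $x^{\ell+1}\neq x^\ell$.

Let two consecutive iterates have the patterns $v$ and $w$. The step is an **active set change** if $v\ne w$, and a **freeing step** if $v\not\preceq w$. In the framework of [11,15], a freeing step can occur only in a freeing iteration.

A function in $\mathcal F_n$ is **regular** if it is $C^\infty$ and has exactly one stationary point, at which $f''$ is positive definite and $g_i\ne0$ for all active variables.

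### 1.3 Overview of the New Results

Minimizing over convergent methods the worst case over $\mathcal F_n$ gives the following values.

| | Active set changes | Freeing steps |
|---|---|---|
| Deterministic | $\Theta(3^n/\sqrt n)$ | $\Theta(3^n/n)$ |
| Randomized, in expectation | $n\ln3-O(\sqrt n)$ | $n\ln3-O(\sqrt n)$ |

The lower bounds assume convergence on the whole class, but the functions they produce are regular. The upper bounds are attained by a descent method whose trial points need not have the pattern of the current iterate.

The choice of critical measure matters. Let $\pi$ denote the projection onto the unit box. The measure $g^{(1)}(x):=\pi(x-g(x))-x$, which [11] compares with $g^{\rm red}$, is Lipschitz continuous and satisfies $|g^{(1)}|\le|g^{\rm red}|$. Moving each iterate $x^\ell$ of a convergent method into the interior by at most $1/\ell$ therefore gives (1.2) for $g^{(1)}$ with no active set change at all.

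Section 2 contains the combinatorial estimates. Section 3 turns nested connected sets of patterns into objective functions, and Sect. 4 does the reverse. The main theorems are proved in Sect. 5, and Sect. 6 concludes.

## 2 The Graph of Patterns

Let $\mathcal G_m$ be the graph on $\{-1,0,1\}^m$ in which $v$ and $w$ are adjacent if $\|v-w\|_1=1$. Subsets are identified with induced subgraphs, and connected sets are nonempty.

### 2.1 Known Results

The **tree-depth** [14] is defined by $\operatorname{td}(\emptyset)=0$, by

$$\operatorname{td}(S)=1+\min_{v\in S}\operatorname{td}(S\setminus\{v\})\quad\text{for connected }S,$$

and otherwise as the maximum over the components of $S$. It is monotone under inclusion, and $\operatorname{td}(S)\le|R|+\operatorname{td}(S\setminus R)$ for every $R$. We also use three classical facts.

**(K1)** (Bollobás and Leader [2]) Let $B_r:=\{v\in\mathcal G_m\mid\sum_i v_i\le r\}$ for an integer $r\ge -m$. If $|S|\ge|B_r|$, then $S$ together with its neighbors has at least $|B_{r+1}|$ elements.

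**(K2)** (Erdős [8]) A sum of $D$ nonzero real numbers with independent uniform signs vanishes with probability at most $\binom D{\lfloor D/2\rfloor}2^{-D}\le D^{-1/2}$.

**(K3)** $\mathcal G_m$ can be partitioned into $W_m:=\max_k\binom mk2^k=O(3^m/\sqrt m)$ chains. Indeed, two consecutive ranks form a biregular bipartite graph, so Hall's theorem matches the smaller into the larger. Since the rank sizes are unimodal, these matchings combine into $W_m$ chains.

### 2.2 Some Auxiliary Results

**Proposition 2.1** *For $m\ge1$ and $S\subseteq\mathcal G_m$,*

$$\operatorname{td}(\mathcal G_m)\ge\frac{3^m}{6\sqrt m},\qquad \operatorname{td}(S)\le\frac{13|S|}{\sqrt m}+9m\,3^me^{-m/18}. \tag{2.1}$$

*In particular, $\operatorname{td}(\mathcal G_m)=\Theta(3^m/\sqrt m)$.*

*Proof* Every nonempty graph $S$ has an ordering in which each initial segment has at most $\operatorname{td}(S)-1$ neighbors outside itself. This follows by induction: list the components one after another, and in a connected graph put a minimizing vertex last. Applying (K1) to the initial segments of size $|B_r|$ shows that $\operatorname{td}(\mathcal G_m)$ is at least the size of each layer $\{\sum_i v_i=r\}$. By Chebyshev's inequality, the at most $5\sqrt m$ layers with $|r|<2\sqrt m$ contain at least $5/6$ of all patterns. This gives the first bound.

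For the second, let $s:=|S|\ge1$ and $A:=3^me^{-m/18}$. By Hoeffding's inequality, at most $A$ patterns differ from a given one in fewer than $m/2$ entries. Choose $\sigma\in\{-1,1\}^m$ uniformly, and divide $S$ into classes according to the value of $\sigma^Tv$. By (K2), the class of each $v\in S$ has expected size at most

$$B:=s\sqrt{2/m}+A.$$

Fix $\sigma$ such that the average of this size over $v\in S$ is at most $B$, and sort $S$ by $\sigma^Tv$. At least $s/3$ elements have at most $2s/3$ predecessors and at most $2s/3$ successors. One of them lies in a class of size at most $3B$.

An edge changes $\sigma^Tv$ by one, so deleting this class leaves components of size at most $2s/3$. Repeating this in each component exhausts $S$ after at most $3m$ rounds. Hence $\operatorname{td}(S)\le9s\sqrt{2/m}+9mA$. $\square$

To count freeing steps, we need a set of large tree-depth without long chains.

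**Proposition 2.2** *For sufficiently large $m$, there is a connected $C\subseteq\mathcal G_m$ with $\operatorname{td}(C)\ge3^m/(7\sqrt m)$ in which every chain has at most $22\sqrt m$ elements.*

*Proof* Let $T$ consist of the patterns whose rank differs from $2m/3$ by at least $10\sqrt m$. The rank of a uniform pattern has mean $2m/3$ and variance $2m/9$, so $|T|\le3^m/450$.

By averaging, on each side of $2m/3$ there is a rank at distance between $10\sqrt m$ and $11\sqrt m$ that contains at most $2|T|/\sqrt m$ patterns. Let $V$ consist of the patterns strictly between these two ranks. An edge changes the rank by one, so

$$\operatorname{td}(\mathcal G_m)\le4|T|/\sqrt m+\max\{\operatorname{td}(V),\operatorname{td}(T)\}.$$

By (2.1), the maximum is at least $3^m/(7\sqrt m)$, whereas $\operatorname{td}(T)\le(13/450+o(1))3^m/\sqrt m$. A component of $V$ of largest tree-depth is therefore as required. $\square$

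Randomized methods will be played against the following random sets.

**Proposition 2.3** *There are an integer $K$, numbers $\alpha_0,\dots,\alpha_{K-1}\ge0$ with $\sum_i\alpha_i\ge m\ln3-O(\sqrt m)$, and random connected sets $D_0\supseteq\dots\supseteq D_K$ in $\mathcal G_m$ with the following property. Given $D_0,\dots,D_i$ and any $w\in D_i$, the probability that $D_{i+1}$ has no element comparable with $w$ is at least $\alpha_i$.*

*Proof* For $m<16$, take $K=0$. Otherwise put

$$d:=\lceil\sqrt m\,\rceil,\quad b:=\lfloor(m-d)/2\rfloor,\quad m':=m-b-d,\quad k:=2d-2.$$

Then $b\le m'\le m/2$. Write patterns as triples in $\mathcal G_b\times\mathcal G_{m'}\times\mathcal G_d$. With the unit vectors $e_i$, let $p_0,\dots,p_k$ be the path

$$e_1,\ e_1+e_2,\ e_2,\ e_2+e_3,\ \dots,\ e_d$$

in $\mathcal G_d$. Here $p_i$ and $p_j$ are comparable only if $|i-j|\le1$. Let $A$ be a largest rank of $\mathcal G_b$. It is an antichain of size $N\ge3^b/(b+1)$. Padding with zeros gives an antichain $B\subseteq\mathcal G_{m'}$ of the same size.

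For $a\in A$ and $c\in B$, define

- **row** $a$ as $\{a\}\times\mathcal G_{m'}\times\{p_0\}$;
- **column** $c$ as $\mathcal G_b\times\{c\}\times\{p_k\}$;
- **link** $(a,c)$ as the path $\{(a,c,p_j)\mid0<j<k\}$ that joins them.

Such rows and columns are common in constructions of clique minors in graph products; cf. [18]. Let $D_0$ be the union of all rows, columns and links.

While $r\ge2$ rows and $r$ columns remain, choose a remaining row $a$, a remaining column $c$, and $J\in\{1,\dots,k-2\}$, uniformly and independently. The next set is obtained by deleting

- row $a$ and all link vertices $(a,\cdot,p_j)$ with $j\le J$;
- column $c$ and all link vertices $(\cdot,c,p_j)$ with $j>J$;
- every link whose row and column are now both deleted.

This set is connected. Surviving rows and columns are joined by intact links, and each other remaining piece of a link is attached to a surviving row or column.

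Fix $w$ in the current set. We estimate the probability that all remaining vertices comparable with $w$ are deleted.

*Case 1: $w$ lies in row $a$.* Since $A$ is an antichain, a comparable vertex lies in row $a$ or has the form $(a,\cdot,p_1)$. All these are deleted when $a$ is chosen, which has probability $1/r$. Columns are treated in the same way.

*Case 2: $w=(a,c,p_j)$ lies in a link.* A comparable vertex has last component $p_{j-1}$, $p_j$ or $p_{j+1}$, and it lies in this link, in row $a$, or in column $c$. If only one of this row and column remains, choosing it deletes all these vertices. If both remain, it suffices that $a$ is chosen and $J\ge j+1$, or that $c$ is chosen and $J\le j-2$. These two events are disjoint and omit at most two values of $J$.

In both cases, the probability is at least $(1-\frac2{k-2})/r$. We take this as $\alpha_i$. These numbers add up to

$$\Big(1-\frac1{d-2}\Big)\sum_{r=2}^N\frac1r\ \ge\ (m-m')\ln3-O(\sqrt m).$$

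The last surviving row is a copy of $\mathcal G_{m'}$ with the same adjacency and order. We continue recursively inside it, with $\alpha_i=0$ for the transition. Since $m'\le m/2$, the error terms add up to $O(\sqrt m)$. $\square$

## 3 Enforcing Active Set Changes

This section shows that a convergent method can be made to follow any nested sequence of connected sets without seeing its later members. A **simulated run** of a method is a run in which we supply the answers.

**Proposition 3.1** *Let $1\le m\le n-2$ and $0<\eta<1$, and fix a convergent method. To each sequence $C_1\supseteq C_2\supseteq\cdots$ of connected subsets of $\mathcal G_m$ one can assign a simulated run such that:*

(i) *The run up to the $j$th evaluation, including an iterate named after it, depends only on the seed and on $C_1,\dots,C_j$.*

(ii) *With probability at least $1-\eta$, infinitely many iterates have their $m$-pattern in $\bigcap_jC_j$.*

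(iii) *For each $k\ge1$ there is a regular function, depending only on $C_1,\dots,C_k$, on which the true run agrees with the simulated run up to the $k$th evaluation with probability at least $1-\eta$.*

*Proof* Write $x=(y,s)$ with $y\in[0,1]^m$ and $s\in[0,1]^2$. Any further variable $x_i$ receives the separate term $(x_i-\frac12)^2/4$ and plays no role.

*Step 1: A curve.* For each connected $C$, define a walk $\omega(C)$ in $C$ recursively. If $C$ is a single vertex, the walk is that vertex. Otherwise, concatenate the walks $\omega(C')$ of all connected proper subsets $C'$, joining them by paths in $C$.

Put $q(v):=v+(\frac12,\dots,\frac12)$. Let $\gamma:[0,1]\to\mathbb R^m$ be a $C^\infty$ parametrization of the polygon through the points $q(v)$ along $\omega(\mathcal G_m)$. We let it pause, for a closed time interval of positive length inside $(0,1)$, at each vertex and each edge midpoint. A coordinate of $\gamma$ crosses $0$ or $1$ only at an edge midpoint, so $\pi\circ\gamma$ is also $C^\infty$.

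A **$C$-interval** is the convex hull of the vertex pauses of a contiguous copy of $\omega(C)$. It contains a $C'$-interval for every connected $C'\subseteq C$.

For a smooth function $\psi$ on $[0,1]^2$, define

$$f_\psi(y,s):=\theta\Big(\|y-\gamma(s_1)\|_2^2-\|\pi(\gamma(s_1))-\gamma(s_1)\|_2^2\Big)+\psi(s). \tag{3.1}$$

Here $\theta>0$ is so small that the Hessian of the first term has norm at most $\frac12$. Stationarity in $y$ means $y=\pi(\gamma(s_1))$. The derivative of the first term with respect to $s_1$ is $2\theta(\pi(\gamma)-y)^T\gamma'$, which then vanishes. Hence

$$(y,s)\text{ is stationary}\iff y=\pi(\gamma(s_1))\text{ and }s\text{ is stationary for }\psi\text{ on }[0,1]^2. \tag{3.2}$$

*Step 2: The answers.* For a closed axis-parallel rectangle $P$ inside an open one $E$, let $b_{E,P}(s):=b_1(s_1)b_2(s_2)$. Each $b_i$ is $C^\infty$, equals one on the corresponding side of $P$, vanishes outside the side of $E$, and has nonzero derivative in between. For every $c\in P$,

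$$(s-c)^T\nabla b_{E,P}(s)\le0,\quad\text{with strict inequality for }s\in E\setminus P. \tag{3.3}$$

We construct rectangles $P_j=J_j\times I_j$ and $E_j=(-1,2)\times O_j$, starting with $I_0=J_0=[0,1]$, $O_0=(-1,2)$ and $\psi_0=0$.

Once $\psi_1,\dots,\psi_{j-1}$ are fixed, the distribution of the $j$th trial point is determined. Choose an open interval $O_j$ with closure in the interior of $I_{j-1}$, such that the coordinate $s_2$ of this point lies in $\overline{O_j}$ with probability at most $\eta2^{-j}$. One among sufficiently many intervals with disjoint closures will do. Next choose a closed interval $I_j\subset O_j$ of positive length and a $C_j$-interval $J_j\subseteq J_{j-1}$. Put

$$\psi_j:=\psi_{j-1}-\tau_j\,b_{E_{j-1},P_j},$$

where $\tau_j>0$ is so small that all derivatives of the new term up to order $j+1$ have norm at most $2^{-j-1}$. The $j$th trial point is answered with $f_{\psi_j}$. All choices are made from $C_1,\dots,C_j$ alone, which gives (i).

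The limit $\psi_\infty:=\lim_j\psi_j$ is $C^\infty$, and $f_{\psi_\infty}\in\mathcal F_n$. All terms added after the $j$th vanish outside $E_j$. With probability at least $1-\eta$, the $j$th trial point has $s_2\notin\overline{O_j}$ for every $j$. On this event, the simulated run is the true run on $f_{\psi_\infty}$.

*Step 3: Proof of* (ii). Take $c\in\bigcap_jP_j$. Any point $s$ of the square outside this intersection lies in $P_{j-1}\setminus P_j\subseteq E_{j-1}\setminus P_j$ for some $j$. By (3.3), $c-s$ is then a feasible descent direction for $\psi_\infty$. Thus every stationary $s$ lies in all $P_j$. The sets $C_j$ are eventually equal to $C_\infty:=\bigcap_jC_j$, so $s_1$ lies in a $C_\infty$-interval.

By (1.2) and compactness, the true run on $f_{\psi_\infty}$ almost surely has a subsequence of iterates that have a fixed pattern, satisfy $g^{\rm red}\to0$, and converge to a point $(y,s)$. This point is stationary. Let $v$ be the $m$-pattern of the subsequence.

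If $v_i=-1$, then $y_i=0$, and (3.2) gives $\gamma_i(s_1)\le0$. Likewise, $v_i=1$ gives $\gamma_i(s_1)\ge1$. If $v_i=0$, the derivative with respect to $y_i$ vanishes in the limit, so $\gamma_i(s_1)=y_i\in[0,1]$. Now $\gamma(s_1)$ lies on a segment from $q(w)$ to $q(w')$, where $w,w'\in C_\infty$ are equal or adjacent. The three conditions force $v\in\{w,w'\}$, which proves (ii).

*Step 4: Proof of* (iii). Choose $c$ in the interior of $P_k$ with $c_1$ in the interior of a vertex pause, say at $q(v)$. Choose the factors of $b_{E_k,\{c\}}$ with $b_i''(c_i)<0$, and put $\psi:=\psi_k-\tau b_{E_k,\{c\}}$. For small $\tau>0$ we have $f_\psi\in\mathcal F_n$.

The argument of Step 3 shows that $c$ is the only stationary point of $\psi$. Since $\psi_k$ is constant on $P_k$, the matrix $\psi''(c)$ is positive definite. For $s$ near $c$, the function (3.1) equals $\theta\|y-q(v)\|_2^2+\psi(s)$ up to a constant. So $f_\psi$ has a positive definite Hessian at its only stationary point, and the active variables there have $|g_i|=\theta$. Hence $f_\psi$ is regular. On the event described in Step 2, it gives the same first $k$ answers as the simulation. $\square$

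For a deterministic method, the events in (ii) and (iii) have positive probability and are therefore certain.

## 4 The Descent Algorithm

We now extract nested connected sets of patterns from an arbitrary $f\in\mathcal F_n$.

At level $j\ge1$, let $h_j:=(4n)^{-j}$ and $X_j:=\mathbf x\cap h_j\mathbb Z^n$. Two grid points are adjacent if they differ by $h_j$ in exactly one coordinate and agree in the others. A **cell** is a closed cube of this grid, or a face of one. For $x\in\mathbf x$, let $u_j(x)$ be a vertex with least function value in the smallest cell containing $x$, with a fixed rule for ties.

For $x\in X_j$, put $a(x):=\|g^{\rm red}(x)\|_\infty$. Let $x^+$ be obtained by moving a coordinate that attains this norm downhill by $\min\{a(x),h_j\}$. This point is feasible, lies on a grid edge at $x$, and satisfies

$$f(x^+)\le f(x)-\tfrac12a(x)\min\{a(x),h_j\}. \tag{4.1}$$

The algorithm keeps a record point $z$, which need not be an iterate. It uses a **selection rule** that picks $v_j\in C_j$ after seeing $C_1,\dots,C_j$. The rules are given in Sect. 5.

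**Algorithm 1**

Start with $z:=(\frac12,\dots,\frac12)$. For $j=1,2,\dots$:

1. Evaluate $f$ and $g$ on $X_j$ and at $z$.
2. Let $S$ be the component of $\{x\in X_j\mid f(x)\le f(z)+3nh_j^2\}$ that contains $u_j(z)$. If some point of $S$ has a value below $f(z)$, replace $z$ by it and repeat this step.
3. Put $S_j:=S$ and $\mu_j:=f(z)$. Let $C_j$ be the set of patterns of the points of $S_j$.
4. Select $v_j\in C_j$, and take $x\in S_j$ with pattern $v_j$. If $j=1$ or $f(x)<f(x^{j-1})$, name $x^j:=x$. Otherwise name $x^j:=x^{j-1}$.
5. Replace $z$ by a point of least function value among $z$ and all $x^+$ with $x\in S_j$.

Choices in Steps 2 and 5 follow fixed rules, so the sets $C_j$ do not depend on the selection rule.

On a cell of level $j$, $f$ differs from its linearization at the center by at most $nh_j^2/8$. This has two consequences. First,

$$f(u_j(x))\le f(x)+nh_j^2/4. \tag{4.2}$$

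Second, any two vertices $u,u'$ of a cell are joined by a grid path on which

$$f\le\max\{f(u),f(u')\}+nh_j^2/4. \tag{4.3}$$

For this, change first those coordinates that decrease the linearization. By (4.2), Step 2 is well defined. It terminates because $X_j$ is finite.

**Proposition 4.1** *For every selection rule, Algorithm 1 is a descent method with $\|g^{\rm red}(x^j)\|_\infty\le6nh_j$. For fixed $n$, it reaches $\|g^{\rm red}\|_\infty\le\varepsilon$ within $O(\varepsilon^{-n})$ evaluations.*

*Proof* Descent is enforced in Step 4. All values on $S_j$ lie in $[\mu_j,\mu_j+3nh_j^2]$. A grid neighbor of $x\in S_j$ either belongs to $S_j$ or has a value above this interval. Applying this to the downhill neighbor gives $\mu_j\le f(x)-a(x)h_j+h_j^2/2$. Hence

$$a(x)\le(3n+\tfrac12)h_j\quad\text{for }x\in S_j. \tag{4.4}$$

This covers the case $x^j\in S_j$. Otherwise $x^j\in S_i$ for some $i<j$, and Step 4 gives $f(x^j)\le\mu_j+3nh_j^2$. Put $a:=a(x^j)$. Since $f(z)$ never increases, Step 5 at level $i$ and (4.1) give

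$$\mu_j\le f(x^j)-\tfrac12a\min\{a,h_i\}.$$

Thus $a\min\{a,h_j\}\le6nh_j^2$, and so $a\le6nh_j$. Finally, the first $j$ levels use $O(h_j^{-n})$ evaluations. $\square$

**Proposition 4.2** *The sets $C_j$ are connected in $\mathcal G_n$, and $C_{j+1}\subseteq C_j$.*

*Proof* Adjacent grid points have equal or adjacent patterns, so $C_j$ is connected.

Write $h:=h_j$, $\mu:=\mu_j$ and $u:=u_j$. At the end of level $j$, we have $f(z)\le\mu$ and $u(z)\in S_j$. This is clear if Step 5 keeps $z$. If it sets $z=x^+$, then $u(z)$ equals $x$ or is adjacent to it, and (4.2) puts it in $S_j$.

Suppose that $x$ and $x'$ lie in a common cell of level $j$, that both have values at most $\mu+h^2$, and that $u(x)\in S_j$. By (4.2) and (4.3), $u(x)$ and $u(x')$ are joined by a grid path with $f\le\mu+(1+n/2)h^2$. Hence $u(x')\in S_j$.

Now let $x\in S_{j+1}$. By Step 2, $x$ is reached from the record point at the end of level $j$ through a sequence of points with values at most $\mu+3nh_{j+1}^2\le\mu+h^2$. Consecutive points share a cell of level $j+1$, and hence one of level $j$. Therefore $u(x)\in S_j$.

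Since $h\le\frac12$, the smallest cell of level $j$ containing $x$ has a vertex $\tilde x$ with the same pattern as $x$. The two points differ only in free coordinates, so (4.4) at level $j+1$ gives

$$f(\tilde x)\le f(x)+n(3n+\tfrac12)h_{j+1}h+\tfrac n2h^2\le\mu+(1+\tfrac{3n}2)h^2.$$

By (4.3), a grid path joins $u(x)$ to $\tilde x$ with $f\le\mu+(1+\frac{7n}4)h^2\le\mu+3nh^2$. Thus $\tilde x\in S_j$, and the pattern of $x$ belongs to $C_j$. $\square$

## 5 Complexity Analysis of Zigzagging

Apart from repetitions, the patterns of the iterates of Algorithm 1 form a subsequence of $v_1,v_2,\dots$. Since $\preceq$ is transitive, it suffices for the upper bounds to count changes and freeing steps in the sequence $(v_j)$.

**Theorem 5.1** *Let $1\le m\le n$.*

(i) *With a suitable deterministic rule, Algorithm 1 changes the $m$-pattern at most $\operatorname{td}(\mathcal G_m)-1$ times on every $f\in\mathcal F_n$.*

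(ii) *If $m\le n-2$ and $C\subseteq\mathcal G_m$ is connected, then for every convergent deterministic method there is a regular function on which the iterates take at least $\operatorname{td}(C)$ different $m$-patterns in $C$.*

*Consequently, for $m\le n-2$ the optimal deterministic worst-case number of changes of the $m$-pattern is exactly $\operatorname{td}(\mathcal G_m)-1$. That of all active set changes is $\Theta(3^n/\sqrt n)$.*

*Proof* (i) The projections $C_j'$ of the sets $C_j$ to $\mathcal G_m$ are connected and nested. Keep the current $m$-pattern as long as it belongs to $C_j'$. At the start, and whenever it no longer does, choose $w\in C_j'$ with

$$\operatorname{td}(C_j'\setminus\{w\})=\operatorname{td}(C_j')-1.$$

Let $v_j$ be any element of $C_j$ extending the current $m$-pattern. From one choice to the next, $\operatorname{td}(C_j')$ drops by at least one, and it remains positive. So there are at most $\operatorname{td}(\mathcal G_m)$ choices.

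(ii) Use Proposition 3.1 with $C_1:=C$. By part (i) of that proposition, we may choose each set after observing the simulated run so far. Keep the current set $C_j$ until an iterate has an $m$-pattern $w\in C_j$. Then pass to a component of $C_j\setminus\{w\}$ of largest tree-depth, stopping if there is none. This lowers the tree-depth by at most one.

Each waiting period is finite, since otherwise the resulting sequence would contradict Proposition 3.1(ii). We obtain at least $\operatorname{td}(C)$ different $m$-patterns in $C$ after finitely many evaluations. Proposition 3.1(iii) supplies a regular function that reproduces this run.

Taking $C=\mathcal G_m$ gives the exact value. The optimal number of all changes lies between $\operatorname{td}(\mathcal G_{n-2})-1$ and $\operatorname{td}(\mathcal G_n)-1$, and Proposition 2.1 applies. $\square$

Of two successive changes in the status of one variable, at least one releases a bound. Hence, on the function obtained with $C=\mathcal G_{n-2}$, some single variable is freed $\Omega(3^n/n^{3/2})$ times.

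**Theorem 5.2** *Every convergent deterministic method makes $\Omega(3^n/n)$ freeing steps on some regular function. With a suitable deterministic rule, Algorithm 1 makes $O(3^n/n)$ freeing steps on every $f\in\mathcal F_n$.*

*Proof* Apply Theorem 5.1(ii) with $m=n-2$ and the set $C$ of Proposition 2.2. Between freeing steps, the $m$-patterns form a chain, which meets $C$ in at most $22\sqrt m$ elements. For large $m$, the number of freeing steps is therefore at least

$$\frac{\operatorname{td}(C)}{22\sqrt m}-1\ge\frac{3^m}{154\,m}-1.$$

For the upper bound, let $m:=\lfloor n/2\rfloor$, and choose the $m$-pattern $w$ as in Theorem 5.1(i). By (K3), we can list $\mathcal G_{n-m}$ as $W_{n-m}$ consecutive chains, each in increasing order. Let $v_j:=(w,w')$, where $w'$ is the first entry of the list with $(w,w')\in C_j$.

While $w$ is constant, $w'$ can only move forward in the list, because the sets $C_j$ are nested. A freeing step then requires passing to a later chain. Including the changes of $w$, the number of freeing steps is less than

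$$\operatorname{td}(\mathcal G_m)\,W_{n-m}=O\Big(\frac{3^m}{\sqrt m}\cdot\frac{3^{n-m}}{\sqrt{n-m}}\Big)=O(3^n/n).\qquad\square$$

**Theorem 5.3** *With a suitable randomized rule, the expected number of active set changes of Algorithm 1 is at most $n\ln3$ on every $f\in\mathcal F_n$. For every convergent randomized method, there is a regular function on which the expected number of freeing steps is at least $n\ln3-O(\sqrt n)$, with an absolute constant in the error term.*

*Proof* Order $\mathcal G_n$ uniformly at random, and let $v_j$ be the first element of $C_j$. The sets $C_j$ do not depend on this order. Number the patterns $w_1,w_2,\dots$ so that each $C_j$ is an initial segment. Then $w_i$ can be selected only if it precedes $w_1,\dots,w_{i-1}$ in the random order, which has probability $1/i$. An abandoned pattern is never selected again. So the expected number of changes is at most

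$$\sum_{i=2}^{3^n}\frac1i\le n\ln3.$$

For the lower bound, let $m:=n-2$ and $0<\eta<\frac12$. Draw $D_0,\dots,D_K$ as in Proposition 2.3, independently of the seed. In Proposition 3.1, use

$$C_j:=D_i\quad\text{for }T_{i-1}<j\le T_i,$$

where $T_{-1}:=0$ and the times $T_i$ are defined as follows. Given $D_0,\dots,D_i$, apply Proposition 3.1(ii) to the sequence that stays at $D_i$ forever after $T_{i-1}$. It gives a finite $T_i>T_{i-1}$, depending only on $D_0,\dots,D_i$, such that with probability at least $1-2\eta$ an iterate named during $(T_{i-1},T_i]$ has its $m$-pattern in $D_i$.

Let $\hat w_i$ be the first such pattern, or a fixed element of $D_i$ if there is none. By Proposition 3.1(i), $\hat w_i$ depends only on the seed and on $D_0,\dots,D_i$. By Proposition 2.3, $\hat w_i$ and $\hat w_{i+1}$ are therefore incomparable with probability at least $\alpha_i$.

Let $f$ be the regular function from Proposition 3.1(iii) with $k=T_K$. It depends on $D_0,\dots,D_K$ but not on the seed. Except on an event of probability at most $(2K+3)\eta$, the true run on $f$ has iterates with the $m$-patterns $\hat w_0,\dots,\hat w_K$, in this order. Each incomparable consecutive pair then accounts for a separate freeing step. The expected number of freeing steps is thus at least

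$$\sum_i\alpha_i-K(2K+3)\eta.$$

Choose $\eta$ so that the subtracted term is at most one. Averaging over $D_0,\dots,D_K$ gives a fixed regular function with the claimed bound. $\square$

Every freeing step is an active set change, so Theorem 5.3 gives both randomized entries of the table in Sect. 1.3.

## 6 Conclusion

For methods that drive the reduced gradient to zero on all of $\mathcal F_n$, the limited zigzagging considered in [11] can be quantified sharply:

- Deterministic methods need $\Theta(3^n/\sqrt n)$ active set changes and $\Theta(3^n/n)$ freeing steps in the worst case, even when these are counted only on regular functions.
- For $m\le n-2$ observed variables, the exact deterministic number of changes is $\operatorname{td}(\mathcal G_m)-1$.
- Randomization lowers both worst-case expected counts to $n\ln3-O(\sqrt n)$.

The lower bounds do not control the accuracy at which the changes occur, so a run stopped at a fixed tolerance may show fewer of them. Algorithm 1 serves to establish tightness and is not a practical solver. We do not claim that its bounds can be combined with the $O(\varepsilon^{-2})$ complexity sought in [11].
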